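# The Approximability of Structural Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural entropy, defined by Li and Pan, measures a cluster tree by the number of bits it spends on one step of a random walk. Pan, Zheng and Fan proposed it as an objective for hierarchical clustering and asked for approximation algorithms. We give a deterministic polynomial-time $O(\log\log n/\log\log\log n)$-approximation for all weighted graphs. We prove that ratio $(\log\log n)^{c}$ is impossible for some $c>0$, unless NP has quasi-polynomial-time algorithms. Under a quantitative hypothesis on linear unique games, our ratio is optimal up to a constant factor.

## 1 Introduction

A hierarchical clustering organizes the vertices of a graph into nested clusters. Dasgupta [8] made this an optimization problem by charging each edge the size of the smallest cluster containing it. His cost has an $O(\sqrt{\log n})$-approximation [3, 7].

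Pan, Zheng and Fan [19] approached the problem through the structural entropy of Li and Pan [15]. They showed that minimizing it amounts to charging each edge the logarithm of the volume of that cluster, and they left its approximability open. Pan, Fan, Long and Zheng [20] later obtained constant ratios for this logarithmic cost on expander-like and well-clustered graphs. The two objectives have the same minimizers, but structural entropy subtracts a degree term that can cancel almost all of the cost. For general graphs we know of no published ratio for structural entropy beyond the trivial $O(\log n)$.

In this paper, we show that the best possible ratio is $(\log\log n)^{\Theta(1)}$ under a standard complexity assumption, and $\Theta(\log\log n/\log\log\log n)$ under a stronger one. Both bounds treat log-volume as time. An edge is released at the logarithm of its smaller degree, and it pays for the time until its ends are merged. An algorithm can cut the time axis into nested windows, but each scale of windows costs about as much as the optimum. Our algorithm needs only $O(\log\log n/\log\log\log n)$ scales. Our reduction builds graphs on which a comparable number of payments can be avoided only by solving a system of linear equations.

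Section 2 states the results. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 discusses what remains open. One technical lemma is proved in Appendix A.

## 2 Structural entropy and main results

### 2.1 Notations

Let $G=(V,E,w)$ have $n$ vertices, positive rational weights and no isolated vertex. Write $d_u$ for the weighted degree, $\mathrm{vol}(S)=\sum_{u\in S}d_u$, $w(A,B)$ for the weight between disjoint sets, and $\partial A=w(A,V\setminus A)$. A cluster tree $T$ is a laminar family containing $V$ and all singletons. Its smallest member containing $u$ and $v$ is $u\vee v$. Logarithms have base 2.

### 2.2 Structural entropy as total edge length

By the proof of [19, Theorem 2.1], the structural entropy of $G$ on $T$ is
$$\mathcal H^T(G)=\frac1{\mathrm{vol}(V)}\sum_{uv\in E}w(u,v)\left(\log\frac{\mathrm{vol}(u\vee v)}{d_u}+\log\frac{\mathrm{vol}(u\vee v)}{d_v}\right).$$
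The goal is to minimize it over $T$. Define
$$\ell_T(uv)=\log\frac{\mathrm{vol}(u\vee v)}{\min(d_u,d_v)},\qquad L(T)=\sum_{e}w(e)\ell_T(e).$$
Then $L(T)\le \mathrm{vol}(V)\mathcal H^T(G)\le 2L(T)$, so we may work with $L$ and lose a factor 2. Always $\ell_T(uv)\ge\max\{1,|\log(d_u/d_v)|\}$.

### 2.3 Main results

**Theorem 2.1.** *Structural entropy has a deterministic polynomial-time $O(\log\log n/\log\log\log n)$-approximation.*

**Theorem 2.2.** *For some $c>0$, structural entropy has no polynomial-time $(\log\log n)^c$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. Every constant ratio is NP-hard.*

A *system* is a multiset of $m$ equations $x_v-x_u=c$ over $\mathbb Z_q$, where $c$ depends on the equation.

**Hypothesis L.** *No quasi-polynomial-time algorithm solves the following problem. The input is a system with prime $q\in[(\log\log m)^6,(\log\log m)^7]$ and a number $\eta\ge1/\log m$ such that some assignment violates at most an $\eta$ fraction of the equations. The output must violate at most an $\eta(\log\log m)^{30}$ fraction.*

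The standard guarantees for this problem are $O(\sqrt{\eta\log q})$ [4] and $O(\eta\sqrt{\log m\log q})$ [5]. At $\eta=1/\log m$ both lose a factor of about $\sqrt{\log m}$, whereas the hypothesis only excludes a loss of $(\log\log m)^{30}$. For constant parameters the square root is optimal under the Unique Games Conjecture [10], whose proof was recently announced [16]. Hypothesis L concerns growing parameters, and we do not prove it.

**Theorem 2.3.** *Under Hypothesis L, for some $c>0$, structural entropy has no polynomial-time approximation with ratio $c\log\log n/\log\log\log n$.*

## 3 Our approximation algorithm

### 3.1 A nonlinear diffusion

We first find a sparse cut near a given vertex, with polynomial loss in size. Random walks do this at the price of a square root in conductance [14, 18], which we cannot afford. We instead let each edge carry flow proportional to the density at its higher end. Flow-based diffusions have been used for local clustering before [23].

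Fix positive vertex weights $\mu$ and $\varepsilon>0$. Call $S$ *critical* if it is inclusion-minimal among nonempty sets with $\partial S\le\varepsilon\mu(S)$.

**Lemma 3.1.** *Given a vertex $s$ and $k\ge2$, one can list sets in polynomial time with the following property. If $s$ lies in a critical set $S$ with $\mu(S)\le k\mu(s)$, then some listed nonempty set $A$ has $\partial A\le3\varepsilon\mu(A)$ and $\mu(A)\le2k^3\mu(S)$.*

*Proof.* Scale $w$ so that $\varepsilon=1$. Critical sets are connected, so we may assume that the graph is connected. The following procedure maps a nonzero function $g\ge0$ to a function $f$.

> **Algorithm 1: Diffuse.** Set $U=V$ and $z(x)=\mu(x)g(x)$. While $U\neq\emptyset$:
> 1. Choose a nonempty $A\subseteq U$ maximizing $\theta=z(A)/(\mu(A)+w(A,U\setminus A))$.
> 2. Set $f=\theta$ on $A$ and remove $A$ from $U$.
> 3. Add $\theta\,w(A,\{y\})$ to $z(y)$ for every $y\in U$.

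Step 1 is a standard parametric minimum cut problem. Each pass multiplies the common denominator by one integer of polynomial length, so bit lengths stay polynomial.

Clearly $\sum\mu f=\sum\mu g$, and connectivity gives $f>0$. For $X\subseteq U\setminus A$, subtracting the equality for $A$ from the optimality inequality for $A\cup X$ gives
$$z(X)+\theta w(A,X)\le\theta\big(\mu(X)+w(X,U\setminus(A\cup X))\big).$$
Hence $\theta$ never increases. In particular, the first set $A$ satisfies
$$\max f\le\frac{\max g}{1+\partial A/\mu(A)}.\tag{1}$$

We next show that $S$ retains mass. For $B\subseteq S$, comparing $\partial(S\setminus B)$ with $\partial S$ and using criticality gives
$$w(B,V\setminus S)-w(B,S\setminus B)\le\mu(B).\tag{2}$$

In each pass, $X=S\cap A$ satisfies $z(X)\le\theta(\mu(X)+w(X,U\setminus X))$. Divide by $\sqrt\theta$ and sum over the passes. Per unit weight, an edge $xy$ inside $S$ with $x$ removed before $y$ contributes $f(x)/\sqrt{f(y)}$ on the left and $\sqrt{f(x)}$ on the right. The difference is at least $\sqrt{f(x)}-\sqrt{f(y)}$. An edge leaving $S$ at $x$ contributes at most $\sqrt{f(x)}$ on the right. With $B_t=\{x\in S:\sqrt{f(x)}>t\}$, inequality (2) therefore gives
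$$\sum_S\frac{\mu g}{\sqrt f}\le\sum_S\mu\sqrt f+\int_0^\infty\big(w(B_t,V\setminus S)-w(B_t,S\setminus B_t)\big)dt\le2\sum_S\mu\sqrt f.$$
By Cauchy–Schwarz, $(\sum_S\mu\sqrt g)^2\le2(\sum_S\mu\sqrt f)^2$.

Start from $f_0=\mathbf 1_{\{s\}}$ and diffuse $r=\lceil2\log k\rceil$ times. List the first set $A_t$ of each run. The last inequality implies $\max f_t\ge2^{-t}\mu(s)^2/\mu(S)^2$. Conservation of mass gives
$$\mu(A_t)\le\mu(s)/\max f_t\le2k^3\mu(S).$$
Finally $\max f_r\ge4^{-r}$, so by (1) some $t$ has $\partial A_t\le3\mu(A_t)$. ∎

### 3.2 Partitioning around heavy vertices

Degrees and volumes below are always those of $G$.

**Lemma 3.2.** *Let $U\subseteq V$, $a>0$, and let $K\ge2$ be a power of two. Suppose $G[U]$ has a partition of cut weight $c$ whose parts have volume at most $Ka$. In polynomial time one can find a partition of $G[U]$ of cut weight at most $24c+\mathrm{vol}(U)/K$ in which every part containing a vertex of degree at least $a$ has volume at most $32K^8a$.*

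*Proof.* Call a vertex *heavy* if its degree is at least $a$. Call a set *allowed* if it has no heavy vertex or has volume at most $32K^8a$. Subsets of allowed sets are allowed. We start with singletons and improve the partition in rounds.

Let the current cut have weight $x$, and let $\pi(u)$ be the weight of cut edges at $u$. Put $\mu(u)=\pi(u)+d_u/K$. Starting from $R=U$, repeatedly remove a nonempty allowed set $A$ with $w(A,R\setminus A)\le\mu(A)/4$. We search for $A$ in two ways:

- minimize $w(A,R\setminus A)/\mu(A)$ over sets without heavy vertices, using minimum cuts;
- run Lemma 3.1 in $G[R]$ from every heavy vertex, with $\varepsilon=1/12$ and $k=2K^2$.

Suppose a part $S$ of the promised partition meets $R$ and has $w(S\cap R,R\setminus S)\le\mu(S\cap R)/12$. Then it contains a critical set of $G[R]$. If this set has no heavy vertex, the first search succeeds. Otherwise it contains a heavy $s$, with $\mu(s)\ge a/K$, and its own weight is at most $2Ka$. The second search then finds a suitable $A$ with $\mathrm{vol}(A)\le K\mu(A)\le32K^8a$.

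So when both searches fail, summing over the promised parts gives $\mu(R)\le24c$. The new partition consists of the removed sets and the old partition restricted to $R$. Its cut weight is at most
$$\frac{\mu(U)}4+\frac{\pi(R)}2\le\frac x2+\frac{\mathrm{vol}(U)}{4K}+12c.$$
Initially $x\le\mathrm{vol}(U)/2$, so $\log K$ rounds suffice. ∎

### 3.3 Building the cluster tree

Assume $n$ is large. Let $b=\lceil(\log\log n)^{1/3}\rceil$, and let $J$ be least with $b^J\ge\log n$. Place vertex $u$ at the point $\log d_u$.

For a shift $\rho\in\{0,\dots,b^{J+1}-1\}$, the *windows of rank $j$* are the intervals $[\rho+ib^j,\rho+(i+1)b^j)$, $i\in\mathbb Z$. For a window $W$ of rank $j$, let $W^+$ be the window of rank $j+1$ containing it. Let $U_W$ consist of the vertices of $W^+$ that lie in $W$ or to its left.

> **Algorithm 2.** Do the following for every shift, and return the best tree.
> 1. For each window $W=[x,x+b^j)$ of rank $0\le j\le J$ that contains a vertex, compute a partition $P_W$ of $U_W$ by Lemma 3.2, with $a=2^x$ and $K=4^{b^j}$.
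> 2. Call an edge *safe at $j$* if its ends share a window of rank $j+1$ and it is not cut by any $P_W$ of rank $j$ whose set $U_W$ contains both ends.
> 3. For each edge safe at $J$, take the least $j$ such that it is safe at $j,\dots,J$. Assign it to the window of rank $j$ containing its end of larger degree.
> 4. Order the windows by right endpoint, breaking ties by increasing rank. Starting from the empty graph, insert their edges in this order. The clusters are $V$ and all components that appear.

*Proof of Theorem 2.1.* Let $T^*$ minimize $L$, and write $\ell^*=\ell_{T^*}$ and $L^*=L(T^*)\ge\mathrm{vol}(V)/2$. In Step 1, the maximal clusters of $T^*$ of volume at most $Ka$ induce a partition of $U_W$. It cuts only edges with $\ell^*>b^j$, so Lemma 3.2 applies with this cut.

Let $uv$, with $d_u\le d_v$, be assigned to a window $W$ of rank $j$. Consider any edge inserted up to this point. Either its window lies to the left of $W^+$, and then so do both its ends, or its window lies in $W^+$ and has rank at most $j$. In the second case the edge is safe at $j$, so it lies inside a part of $P_W$. The component of $uv$ therefore lies in the part containing $v$. Since $d_v\ge a$,
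$$\ell_T(uv)\le\log(d_v/d_u)+O(b^j)\le\ell^*(uv)+O(b^j).$$

An unassigned edge has length at most $b^J+\max\{0,\log(\mathrm{vol}(V)/(nd_u))\}$. The second terms contribute at most $\mathrm{vol}(V)/n$ per vertex $u$ to $L(T)$. Thus, if $y_j$ is the weight of the edges unsafe at $j$,
$$L(T)=O\Big(L^*+\sum_{j=0}^Jb^{j+1}y_j\Big).$$

A random shift separates the ends of $e$ at rank $j+1$ with probability at most $2\ell^*(e)/b^{j+1}$. Each vertex lies in at most $b$ sets $U_W$ of rank $j$. Hence
$$\mathbb E\,y_j\le\frac{2L^*}{b^{j+1}}+b\Big(24\,w\{e:\ell^*(e)>b^j\}+4^{-b^j}\mathrm{vol}(V)\Big).$$
Since $\sum_jb^j\mathbf 1[\ell^*>b^j]\le2\ell^*$, we obtain $\mathbb E\,L(T)=O(J+b^2)L^*$. This is the claimed ratio. ∎

## 4 Hardness of approximation

### 4.1 The reduction theorem and its consequences

A *port* of a system is one of its $2m$ occurrences of variables. The *coverage* of a partial assignment is the fraction of ports whose variable is assigned. Its *damage* is the fraction of equations that contain an assigned variable but are not both fully assigned and satisfied.

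**Theorem 4.1.** *There is a constant $C$ with the following property. Let $\alpha\ge2$, let $q\ge C\alpha^6$ be prime, and let $M=Cq\alpha^{21}$ and $0<\eta\le1$. From a system of $m$ equations over $\mathbb Z_q$ one can construct a graph $G$ and a number $L_0$, with*
$$\log|V|\le\alpha^{C\alpha}\eta^{-1}\log(2mq/\eta),$$
*such that:*

*(a) if some assignment violates at most an $\eta$ fraction, then some tree has $L(T)\le L_0$;*

*(b) any tree with $L(T)\le\alpha L_0$ yields a partial assignment with coverage $\kappa\ge1/M$ and damage at most $M\eta\kappa$.*

*The construction and the decoding in (b) take time polynomial in the size of $G$.*

We defer the proof of the next lemma to Appendix A.

**Lemma 4.2.** *For an odd prime $q$ and $M\ge q$, a 3SAT formula of size $N$ can be transformed in time $N^{\mathrm{poly}(M)}2^{2^{\mathrm{poly}(M)}}$ into a system over $\mathbb Z_q$ and a number $\eta\ge2^{-\mathrm{poly}(M)}$. If the formula is satisfiable, some assignment violates at most an $\eta$ fraction. Otherwise no partial assignment has coverage at least $1/M$ and damage at most $M\eta$.*

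*Proof of Theorem 2.2.* Combine the two statements, with a prime $q=\Theta(\alpha^6)$. This reduces 3SAT to approximating structural entropy within $\alpha/2$, on graphs with $\log|V|\le2^{\alpha^{C'}}\log N$ for a constant $C'$. For constant $\alpha$ the reduction is polynomial. For $\alpha=(\log\log N)^{1/C'}$ we get $\log|V|\le\log^2N$, so $\alpha/2\ge(\log\log|V|)^{c}$ for a constant $c>0$. ∎

*Proof of Theorem 2.3.* Given an input as in Hypothesis L, take $\alpha=\log\log m/\log\log\log m$. Then $\log|V|\le(\log m)^{O(1)}$. If $c$ is small enough, the supposed algorithm approximates $L$ within $\alpha$ on graphs of this size.

Repeatedly apply the reduction, the algorithm and the decoding to the $m'$ equations that contain no assigned variable, with parameter $\eta m/m'$. Stop when $m'\le\eta m$. A round that removes $x$ equations has $x\ge\kappa m'$, so it damages at most $M\eta m\cdot x/m'$ equations. The ratios $x/m'$ sum to at most $1+\ln(1/\eta)$. Any completion of the resulting assignment therefore violates at most a fraction
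$$\eta+M\eta(1+\ln(1/\eta))\le\eta(\log\log m)^{30}$$
for large $m$. This contradicts the hypothesis. ∎

### 4.2 The construction

The graph will be a tree of strings with additional edges inside its levels. Moving up the tree erases symbols one at a time, and certain symbols, called locks, must be cut before they are erased. Cutting $b$ locks jointly costs about $\sqrt b$ times as much as cutting one. However, an ancestor can follow a joint cut only if it remembers the erased locks. A key stores this information, masked by the solution of the system.

**Parameters.** Let $C_0$ be a large constant, fixed in Section 4.4. Until then, implicit constants do not depend on it. Let $s=\lceil C_0\alpha\rceil$, and let $r$ be the least even integer with $2^{r/2}\ge C_0\alpha$. Put
$$b=32^r,\qquad\lambda=8^r,\qquad\delta=16\cdot2^{-r/2},\qquad\beta=\lceil C_1sb\log(2mq/\eta)\rceil,$$
where $C_1$ is a large absolute constant. The choice of $C$ will ensure $q\ge2\lambda$.

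Let $A\subseteq\mathbb Z_q$ consist of the integers $0\le x<2\lambda\lfloor q/(2\lambda)\rfloor$ with $(x\bmod2\lambda)<\lambda/2$, and let $A'=A+\lambda$. Then $|A|\ge q/8$, and the cyclic distance between $A$ and $A'$ exceeds $\lambda/2$.

A fixed power of the Margulis–Gabber–Galil graph [9] is an explicit constant-degree regular multigraph on any square number of vertices, with the following property. For vertex sets of densities $\mu$ and $\mu'$, a random directed edge goes from the first to the second with probability at most
$$\mu\mu'+\sqrt{\mu\mu'}/100.\tag{3}$$

**Positions.** We define a sequence of positions, each with an alphabet. The *size* of a sequence is the sum of the logarithms of its alphabet sizes. A block of scale $i$ will have size $B_i$.

- A *block of scale $0$* is one position of size $B_0=\lceil\beta/\eta\rceil$.
- A *unit of scale $i$* is $s$ blocks of scale $i-1$ followed by a *lock*. A lock symbol is $(p,e)$, where $p\in\mathbb Z_q$ and $e$ is a directed edge of the expander on $N_i=2^{4B_{i-1}}$ vertices.
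- A *block of scale $i$* is $2b$ units, numbered $1-b,\dots,b$, followed by a *key*. A key symbol is $(\pi_j,y_j)_{j=1}^b$, where $\pi_j$ is a port and $y_j\in\mathbb Z_q$.

Within a block, write $(p_j,e_j)$ for the lock of unit $j$, and $p=(p_1,\dots,p_b)$. If $U_i$ is the size of a unit, then
$$2bsB_{i-1}\le B_i\le2b(s+6)B_{i-1},\qquad B_i\le3bU_i.\tag{4}$$
The whole sequence is one block of scale $s$. It has $h\le2(2bs)^s\le2B_s/\beta$ positions. By (4), the blocks of any one scale have total size between $e^{-6}B_s$ and $B_s$.

**Vertices.** Let $\omega$ be a uniformly random string on these positions. The vertices of *level* $t\in\{0,\dots,h\}$ are the possible suffixes $\omega_{>t}$. Let $a_t$ be the size of the first $t$ positions. A segment *begins* at level $t$ if its first position is $t+1$.

**Edges.** A *family of mass $x$* is a random pair of vertices. Each pair receives weight $x2^{B_s}$ times its probability, and loops are discarded.

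For each $t\ge1$, the *vertical family* joins $\omega_{>t-1}$ to $\omega_{>t}$ and has mass 1. Each block of positive scale has the following further families. Each joins a uniform suffix to a modification of it.

1. The *shift family* has mass $1/(s\delta)$ and lies at the level where the block begins. It replaces $(p,y)$ by $(p+\Delta,y+\Delta)$ for uniform $\Delta\in\{\pm1\}^b$.
2. For each $j\in[b]$, a *key family* has mass $1/(sb\eta)$ and lies at the same level. Choose an independent uniform representative port $\pi^u$ for each variable $u$. Choose a random equation $x_v-x_u=c$, in a random orientation. The two ends have $j$th key entries $(\pi^u,y_j)$ and $(\pi^v,y_j+c)$.
3. For each $j\in[b]$, a *lock family* has mass 1 and lies at the level where unit $j-1$ begins. It resamples $e_j$, keeping its tail if $p_j\in A$ and its head if $p_j\in A'$. For other values of $p_j$ it changes nothing.

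Both ends of every family are uniform on their levels. Hence a vertex of level $t$ has degree between $2^{a_t}$ and $2^{a_t+\beta}$. The families of a block of scale $i$ have total mass $O(B_i/(s\beta))$, so all families together have mass $O(B_s/\beta)$.

The *delay* of an edge $uv$ whose lower end has level $t$ is $\log\mathrm{vol}(u\vee v)-a_t$. Loops have delay 0. Let $\Phi(T)$ be the sum over all families of mass times expected delay. The degree bounds give
$$2^{-B_s}L(T)\le\Phi(T)\le2^{-B_s}L(T)+O(B_s).\tag{5}$$

### 4.3 Completeness

We use the rounding idea of Raz [22] and of Kindler, O'Donnell, Rao and Wigderson [12]; see also [1].

**Lemma 4.3.** *There is a map $z:\mathbb Z_q^b\to\mathbb Z_q^b$ that moves every coordinate by less than $\lambda/4$ and satisfies $\Pr_{y,\Delta}[z(y)\ne z(y+\Delta)]\le\delta$.*

*Proof.* Put $R=\lambda/4$, and let $\varphi(x)$ be the distribution proportional to $\max(0,R-|x|)^2$. The normalizing sum is at least $2R^3/3$, so
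$$\sum_x\big(\sqrt{\varphi(x+1)}-\sqrt{\varphi(x)}\big)^2\le3/R^2.$$
Thus the translates of $\varphi^{\otimes b}$ by $y$ and by $y+\Delta$ have Hellinger affinity at least $1-3b/(2R^2)$. Their total variation distance is at most $\sqrt{3b}/R$. Correlated sampling [13] couples all translates so that any two disagree with probability at most twice their distance. Since $2\sqrt{3b}/R\le\delta$, some outcome works. ∎

Let $x$ be an assignment violating at most an $\eta$ fraction. In each block, let $\hat y_j$ be $y_j$ minus the value of the variable of $\pi_j$, and put
$$\hat p=p+z(\hat y)-\hat y.$$
The *tag* of lock $j\in[b]$ is the tail of $e_j$ if $\hat p_j$ is at distance less than $\lambda/4$ from $A$, and the head otherwise. The tag also records which case holds. It depends only on this lock and the key.

Lock edges preserve all tags, because the first case holds when $p_j\in A$ and the second when $p_j\in A'$. Key edges preserve $\hat y$ except with probability $\eta$. Shift edges preserve $\hat p$ except with probability $\delta$.

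Define the *signature* of $\omega_{>t}$ as follows. For each block that begins at level at most $t$, replace its remaining locks numbered $1,\dots,b$ by their tags, and delete its key. Keep all other symbols. The signature at $t$ determines the signature at $t+1$. At most $s$ blocks are affected, so at most $2^\beta$ suffixes share a signature.

For each $t$, group the vertices of levels at most $t$ by the signature of their suffix after position $t$. These groups form a cluster tree. A group for $t$ has volume at most $2^\beta(h+1)2^{a_t+\beta}\le2^{a_t+3\beta}$.

A vertical edge therefore has delay at most $a_t-a_{t-1}+3\beta$. An edge of a block of scale $i$ has delay at most $3\beta$ if it preserves the tags. Otherwise its ends are merged at the end of the block, with delay at most $B_i+3\beta$. So each block contributes $O(B_i/s)$, and $\Phi(T)=O(B_s)$. By (5), part (a) holds with $L_0$ an absolute constant times $2^{B_s}B_s$.

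### 4.4 Soundness

Suppose $L(T)\le\alpha L_0$, so that $\Phi(T)=O(\alpha B_s)$. Let $\Pi(\theta)$ be the partition into maximal clusters of volume at most $2^\theta$, with the remaining vertices as singletons. These partitions coarsen as $\theta$ grows. An edge $uv$ is cut by $\Pi(\theta)$ exactly when $\log\mathrm{vol}(u\vee v)>\theta$.

**Choosing a block.** Consider a block of scale $i\ge1$. For $0\le k\le r$, divide its units $1,\dots,b$ into consecutive *intervals of rank $k$*, with $32^k$ units each. For such an interval $I$, let $o_I$ be the level at which the $32^k$ units preceding $I$ begin. Put $\theta_I=a_{o_I}+32^kU_i$, which is the value of $a_t$ where $I$ begins. Define
$$F_I(\omega)=\text{the part of }\Pi(\theta_I)\text{ containing }\omega_{>o_I},\qquad F=F_{[b]}.$$

Let $\kappa^{\rm sh}$ and $\kappa^{\rm key}_j$ be the probabilities that $F$ differs on the ends of a shift edge and of a $j$th key edge. Let $\kappa^{\rm lock}_j$ be the probability that $F_{\{j\}}$ differs on the ends of a $j$th lock edge. By (4), these events force delays of at least $B_i/3$, $B_i/3$ and $B_i/(3b)$, respectively.

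Let $D_t$ be the delay of the vertical edge from $\omega_{>t-1}$ to $\omega_{>t}$, and set
$$\psi=\frac1{B_i}\sum_{t\text{ in the block}}\mathbb E\big[\mathbf 1[D_t>B_{i-1}]\min(D_t,B_i)\big].$$
For any $D\ge0$ we have $\sum_i\mathbf 1[D>B_{i-1}]\min(D,B_i)\le3D$. So the left side of (6) below, multiplied by $B_i$ and summed over all blocks of positive scale, is at most $3\Phi(T)$. The sizes of these blocks sum to at least $se^{-6}B_s$. Hence some block satisfies
$$\psi+\frac1b\sum_j\kappa_j^{\rm lock}+\frac{\kappa^{\rm sh}}{s\delta}+\frac{\sum_j\kappa_j^{\rm key}}{sb\eta}=O(\alpha/s).\tag{6}$$
Fix this block.

For $I$ of rank $k$, let $\omega'$ be obtained from $\omega$ by adding $8^{r-k}\Delta_j$ to $p_j$ for each $j\in I$, where the $\Delta_j$ are independent signs. The key stays unchanged. Let $S_I$ be the probability that $F_I(\omega)\ne F_I(\omega')$, conditional on all of $\omega$ except $(p_j)_{j\in I}$. Let $\nu_k$ be the average of $\mathbb E\min(S_I,1/2)$ over the intervals of rank $k$.

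**Lemma 4.4.** $\nu_0\ge1/20-O(\alpha/s)$.

*Proof.* The *checkpoints* of unit $j\in[b]$ are the $s$ levels where its blocks of scale $i-1$ begin. For a checkpoint $u$, let $X_u(\omega)$ be the part of $\Pi(a_u+2B_{i-1})$ containing $\omega_{>u}$. Let $c_u$ be the probability that this part does not contain $\omega_{>o_{\{j\}}}$.

That event requires $D_t>a_u-a_{t-1}+2B_{i-1}$ for some $t\le u$ in the block. The values $a_u$ of the checkpoints are at least $B_{i-1}$ apart. So one position $t$ accounts for at most $\mathbf 1[D_t>B_{i-1}]\min(D_t,B_i)/B_{i-1}$ checkpoints. By (4), the average of $c_u$ over all $bs$ checkpoints is $O(\psi)$.

Fix a checkpoint $u$ of unit $j$. For two strings that are each uniform, equality of $F_{\{j\}}$ implies equality of $X_u$, except with probability $2c_u$. In particular, a $j$th lock edge changes $X_u$ with probability at most $\kappa^{\rm lock}_j+2c_u$.

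Fix everything except $e_j$, with $p_j\in A$. Give each expander vertex two colors. The first is the most frequent value of $X_u$ on its outgoing edges. The second is the most frequent value on its incoming edges after $p_j$ is replaced by $p_j+\lambda$.

A part contains at most $2^{2B_{i-1}}=\sqrt{N_i}$ vertices of level $u$. So every color class has density at most $N_i^{-1/2}$. Summing (3) over the colors, the first color of the tail of $e_j$ equals the second color of its head with probability at most $N_i^{-1/2}+1/100\le1/50$.

The probability of differing from a most frequent value is at most the probability that two independent samples differ. Since $A$ and $A'$ are disjoint, it follows that
$$\Pr[p_j\in A\text{ and adding }\lambda\text{ to }p_j\text{ preserves }X_u]\le\kappa_j^{\rm lock}+2c_u+1/50.$$
Thus $\mathbb E S_{\{j\}}\ge1/8-1/50-\kappa_j^{\rm lock}-4c_u$. Use $\min(S,1/2)\ge S/2$, average over the checkpoints, and apply (6). ∎

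The next lemma is the core of the reduction. Moving 32 times as many locks compensates for a step that is 8 times shorter, and the errors of all ranks together are only $O(\psi)$.

**Lemma 4.5.** $\nu_r\ge\nu_0-O(\psi)$.

*Proof.* Let $I$ have rank $k\ge1$, and put $\sigma=8^{r-k}$. Condition on all of $\omega$ except $(p_j)_{j\in I}$. Select either the odd or the even children among the 32 children of $I$. For each selected child $J$, let $\mathcal C_J$ be the event $F_J(\omega)\ne F_J(\omega')$, where $\omega'$ is the perturbation for $I$. Let $\mathcal C$ be the union of these 16 events.

Reveal $(p,\Delta)$ first on the unselected children, and then on the selected children from right to left. The function $F_J$ does not depend on any selected child to the left of $J$. Just before $J$ is revealed, we therefore know functions $f,f'$ with
$$F_J(\omega)=f(p_J),\qquad F_J(\omega')=f'(p_J+\sigma\Delta_J).$$
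We also know $S_J$, and the outcomes of the events to the right of $J$.

Let $\chi$ be the conditional probability of $\mathcal C_J$. For uniform $x$, each of $f(x-\sigma\Delta_J)$ and $f(x+\sigma\Delta_J)$ differs from $f'(x)$ with probability $\chi$. So a step $2\sigma\Delta_J$ changes $f$ with probability at most $2\chi$. Four such steps give $S_J\le8\chi$.

Let $Y\le1/2$ be the average of $\min(S_J,1/2)$ over the selected children. Splitting according to the first event that occurs gives
$$\Pr[\mathcal C]\ge\mathbb E\Big[\mathbf 1_{\neg\mathcal C}\sum_JS_J/8\Big]\ge2\,\mathbb E[\mathbf 1_{\neg\mathcal C}Y]\ge2\,\mathbb EY-\Pr[\mathcal C].$$
Hence $\Pr[\mathcal C]\ge\mathbb EY$.

Suppose $\mathcal C_J$ occurs but $F_I(\omega)=F_I(\omega')$. Since $\theta_J\ge\theta_I$, the partition $\Pi(\theta_J)$ separates the suffixes at levels $o_I$ and $o_J$ of either $\omega$ or $\omega'$. Some vertical edge between these levels then has delay greater than $32^{k-1}U_i$.

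So $S_I$ is at least $\mathbb EY$ minus the probability of such an edge. The same bound holds for $\min(S_I,1/2)$, because $\mathbb EY\le1/2$. Now remove the conditioning, and average over the two selections and over the $b/32^k$ intervals. Each position is relevant to at most two intervals, so
$$\nu_k\ge\nu_{k-1}-O\Big(\frac{32^k}b\Big)\sum_{t\text{ in the block}}\Pr[D_t>32^{k-1}U_i].$$
Finally,
$$\sum_{k=1}^r32^{k-1}U_i\,\mathbf 1[D_t>32^{k-1}U_i]\le2\cdot\mathbf 1[D_t>B_{i-1}]\min(D_t,B_i).$$
Since $B_i\le3bU_i$, the errors sum to $O(\psi)$. ∎

**Decoding.** By (6), $\kappa^{\rm sh}=O(\alpha\delta)=O(1/C_0)$. Fix $C_0$ so large that $\nu_r\ge1/25$ and $\kappa^{\rm sh}\le1/50$.

Adding $\Delta$ to $p$ alone changes $F$ with probability at least $1/25$. Adding it to both $p$ and $y$ changes $F$ with probability at most $1/50$. Changing the entries of $y$ one at a time, we find an index $j$ such that $F$ is a nonconstant function of $y_j$ with probability at least $1/(50b)$ over the other symbols.

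Choose all symbols except $(\pi_j,y_j)$ at random, and choose random representative ports. Each variable $u$ now has a function $F_u(\cdot)=F(\pi^u,\cdot)$ on $\mathbb Z_q$. If $F_u$ is nonconstant, its $q$ rotations are distinct, because $q$ is prime. In that case assign to $u$ the value $x_u$ for which $F_u(\cdot+x_u)$ is lexicographically least.

An equation $x_v-x_u=c$ with $F_u(\cdot)=F_v(\cdot+c)$ is undamaged. So the expected coverage is at least $1/(50b)$, and by (6) the expected damage is at most $q\kappa_j^{\rm key}=O(q\alpha b\eta)$. Consequently, for $M$ a large enough multiple of $q\alpha b^2$,
$$\mathbb E\big[\text{coverage}-\text{damage}/(M\eta)\big]\ge1/(100b).$$
An outcome achieving this bound is found by enumerating the block, the index and the symbols, and fixing the representatives by conditional expectations.

We have $b=O(\alpha^{10})$ and $\lambda=O(\alpha^6)$, which gives (b) for large $C$. The size bound follows from $|V|\le2^{B_s+1}$ and $B_s\le e^6(2bs)^sB_0$. This completes the proof of Theorem 4.1. ∎

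## 5 Conclusions and future discussions

The best polynomial-time ratio for structural entropy on weighted graphs is $(\log\log n)^{\Theta(1)}$, unless NP has quasi-polynomial-time algorithms. Under Hypothesis L it is $\Theta(\log\log n/\log\log\log n)$.

Two questions remain. The first is to obtain the sharp bound from the standard assumption alone. The loss comes from the doubly exponential size in Lemma 4.2. A version of that lemma with size $N^{\mathrm{poly}(M)}$ and $\eta\ge1/\mathrm{poly}(M)$ would suffice. The second is efficiency. Algorithm 2 solves many minimum cut problems, and we do not know whether its ratio is achievable in near-linear time.

## References

1. N. Alon, B. Klartag. Economical toric spines via Cheeger's inequality. *J. Topol. Anal.*, 2009.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
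3. M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*, 2017.
4. M. Charikar, K. Makarychev, Y. Makarychev. Near-optimal algorithms for unique games. *STOC*, 2006.
5. E. Chlamtáč, K. Makarychev, Y. Makarychev. How to play unique games using embeddings. *FOCS*, 2006.
6. J. Chuzhoy, J. Naor. The hardness of metric labeling. *SIAM J. Comput.*, 2007.
7. V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, C. Mathieu. Hierarchical clustering: objective functions and algorithms. *JACM*, 2019.
8. S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.
9. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
10. S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.
11. S. Khot, D. Moshkovitz. Candidate hard unique game. *STOC*, 2016.
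12. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
13. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
14. T. C. Kwok, L. C. Lau. Finding small sparse cuts locally by random walk. arXiv:1204.4666.
15. A. Li, Y. Pan. Structural information and dynamical complexity of networks. *IEEE Trans. Inf. Theory*, 2016.
16. OpenAI. The Unique Games Theorem. Preprint, 2026.
17. OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, 2026.
18. S. Oveis Gharan, L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. *FOCS*, 2012.
19. Y. Pan, F. Zheng, B. Fan. An information-theoretic perspective of hierarchical clustering. arXiv:2108.06036.
20. Y. Pan, B. Fan, P. Long, F. Zheng. An information-theoretic perspective of hierarchical clustering on graphs. *UAI*, 2025.
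21. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
22. R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.*, 2011.
23. D. Wang, K. Fountoulakis, M. Henzinger, M. Mahoney, S. Rao. Capacity releasing diffusion for speed and locality. *ICML*, 2017.

## Appendix A. Proof of Lemma 4.2

Constant-gap hardness for these systems follows from [10, 16], but we need the dependence on $M$. Placing an independent constraint on every pair of provers is due to Chuzhoy and Naor [6], and Gaussian encodings of labels appear in [11]. As we recall it, decoding labels from a gradient in such a pairwise construction is the plan of [17]. We claim no credit for these ideas.

We use the following consequence of the PCP theorem and parallel repetition [2, 21]. For $\zeta\in(0,1/2)$, a formula of size $N$ reduces in time $N^{O(\log(1/\zeta))}$ to a bipartite Label Cover instance with $R=\mathrm{poly}(1/\zeta)$ labels, in which each constraint is individually satisfiable. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise every labeling satisfies at most a $\zeta$ fraction.

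We will choose $1/\tau$, $\Lambda$, $D$ and $1/\zeta$, in this order, as sufficiently large polynomials in $M$. None of them depends on $R$.

**The variables.** Sample independent constraints $\mathbf e=(e_{jk})_{1\le j<k\le D}$. Give the left endpoint of $e_{jk}$ to prover $j$ and the right endpoint to prover $k$. The question $Q_j$ of prover $j$ is the list of its endpoints, and its answers form $\Sigma=[R]^{D-1}$. Call $\sigma\in\Sigma^D$ *valid* if it satisfies every $e_{jk}$. Put $S=|\Sigma|^D=2^{\mathrm{poly}(M)}$.

For each $\mathbf e$, create a *point* for every function from the valid $\sigma$ to $\mathbb Z_q$. For each pair $(k,(Q_j)_{j\ne k})$, create a point for every function $\Sigma^{[D]\setminus\{k\}}\to\mathbb Z_q$. The variables are the orbits of points under adding constants. An assignment is thus a map $\mathcal A$ on points with $\mathcal A(x+c)=\mathcal A(x)+c$, and a test $\mathcal A(x)=\mathcal A(x')$ is an equation of the required form.

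**The tests.** Divide the plane into $q$ equal sectors, and let $\mathrm{sec}(z)\in\mathbb Z_q$ be the index of the sector containing $z$. Take independent standard planar Gaussians $g_{j,a}$ for $j\in[D]$ and $a\in\Sigma$. Take independent planar vectors $h_\sigma$ with density proportional to $e^{-|h|}$. Define a point for $\mathbf e$ by
$$x(\sigma)=\mathrm{sec}\Big(\sum_jg_{j,\sigma_j}+h_\sigma\Big).$$
Compare it with a point obtained in one of three ways.

1. Replace $g$ by $\sqrt{1-\tau^2}\,g+\tau g'$ for an independent copy $g'$, and resample all of $h$.
2. Choose $\sigma\in\Sigma^D$ uniformly and resample only $h_\sigma$.
3. Choose $k$ uniformly and take the point $x^k(\sigma)=\mathrm{sec}(\sum_{j\ne k}g_{j,\sigma_j})$ for $(k,(Q_j)_{j\ne k})$.

If $Z$ is a standard planar Gaussian and $W$ is independent of it, then
$$\Pr[\mathrm{sec}(Z+W)\ne\mathrm{sec}(Z)]\le q\,\mathbb E|W|,$$
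since $Z$ must lie within $|W|$ of one of $q$ lines. So evaluating each point at a satisfying labeling fails the three tests with probabilities at most $\eta_1,\eta_2,\eta_3$, for rationals
$$\eta_1=\Theta(q\tau),\qquad\eta_2=\Theta\big(q/(S\sqrt D)\big),\qquad\eta_3=\Theta(q/\sqrt D).$$
Put $\eta_*=3/\sum_i\eta_i^{-1}$, and run test $i$ with probability $\eta_*/(3\eta_i)$. The total failure probability is at most $\eta_*$.

For fixed $\mathbf e$, the probabilities of the equations are integrals of explicit densities over polyhedral regions in dimension $\mathrm{poly}(S)$. Truncation and a grid approximate them in time $2^{\mathrm{poly}(S)}$. We output a multiset of equations within total variation distance $\eta_*$ of this distribution, and set $\eta=2\eta_*$. This proves completeness and the time bound.

**Soundness.** Suppose a partial assignment has coverage at least $1/M$ and damage at most $M\eta$. Then test $i$ is damaged with probability at most $9M\eta_i$. Since $M\eta$ is much smaller than $1/M$, the point $x$ is assigned with probability at least $1/(2M)$.

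Put $\varphi=\cos(2\pi\mathcal A/q)$ on assigned points and $\varphi=0$ elsewhere. Define
$$f(g)=\mathbb E_h\varphi(x),\qquad f^k(g)=\varphi(x^k).$$
Rotating all vectors by $2\pi/q$ adds 1 to $x$. Hence $\mathbb E_gf=0$ for every $\mathbf e$, and $\mathbb E\varphi(x)^2\ge1/(4M)$.

Let $\mathcal Uf(g)=\mathbb E_{g'}f(\sqrt{1-\tau^2}\,g+\tau g')$, and define $\gamma=\nabla\mathcal Uf(g)$ and $\gamma^k=\nabla\mathcal Uf^k(g)$. Gaussian integration by parts and Bessel's inequality give, for every bounded $u$,
$$\|\nabla\mathcal Uu\|^2\le\tau^{-2}\,\mathcal U(u^2).\tag{7}$$
In particular $\|\gamma\|,\|\gamma^k\|\le1/\tau$. Each test gives one further estimate.

*Test 1.* For small $\tau$, we have $\mathbb E[f\,\mathcal Uf]\ge1/(4M)-18M\eta_1\ge1/(8M)$. Since $|f|\le1$, the Gaussian Poincaré inequality gives
$$\mathbb E\|\gamma\|^2\ge\mathbb E(\mathcal Uf)^2\ge1/(64M^2).\tag{8}$$

*Test 2.* Write $f(g)=\Psi(P)$, where $P_\sigma=\sum_jg_{j,\sigma_j}$ for valid $\sigma$ and $\Psi(P)=\mathbb E_h\varphi(\mathrm{sec}(P+h))$. Differentiating the density of $h$ gives
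$$\nabla_\sigma\Psi=\mathbb E_h\big[\varphi(x)\,h_\sigma/|h_\sigma|\big].$$
Subtracting from $\varphi(x)$ its value after resampling $h_\sigma$ does not change this expectation. So $|\nabla_\sigma\Psi|$ is at most twice the probability that the resampling changes $\varphi$. By the chain rule, the planar vectors $c_\sigma=\sqrt{1-\tau^2}\,\mathcal U(\nabla_\sigma\Psi)$ satisfy
$$\gamma_{j,a}=\sum_{\sigma\text{ valid},\ \sigma_j=a}c_\sigma,\qquad\mathbb E\sum_\sigma|c_\sigma|\le18SM\eta_2=O(Mq/\sqrt D).\tag{9}$$

*Test 3.* By (7) and Jensen's inequality, for uniform $k$,
$$\mathbb E\|\gamma-\gamma^k\|^2=O\big(Mq/(\tau^2\sqrt D)\big).\tag{10}$$

By (7)–(9) and Markov's inequality, we can choose $\Lambda\ge\tau^{-2}$, independently of $D$, such that with probability at least $1/\Lambda$ over $(\mathbf e,g)$,
$$\|\gamma\|^2\ge1/\Lambda\qquad\text{and}\qquad\sum_\sigma|c_\sigma|\le\Lambda/\sqrt D.$$
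By (9), $\|\gamma\|^2=\sum_\sigma\langle c_\sigma,\sum_j\gamma_{j,\sigma_j}\rangle$. So on this event some valid $\sigma$ has $\sum_j|\gamma_{j,\sigma_j}|\ge\sqrt D/\Lambda^2$. Put
$$\theta=\frac1{4\Lambda^2\sqrt D},\qquad J=\{j:|\gamma_{j,\sigma_j}|\ge2\theta\}.$$
The indices in $J$ contribute at least $\sqrt D/(2\Lambda^2)$ to that sum. Since $\|\gamma\|^2\le\Lambda$, Cauchy–Schwarz gives $|J|\ge D/(4\Lambda^5)$. Outside the event, set $J=\emptyset$.

Define the lists $\mathcal L_j^k=\{a:|\gamma^k_{j,a}|\ge\theta\}$. For every $k$ we have $\sum_j|\mathcal L_j^k|\le16\Lambda^5D$. For a uniform ordered pair $j\ne k$, the following hold.

- Both indices lie in $J$ with probability at least $\Lambda^{-11}/32$.
- The list $\mathcal L^k_j$ has more than $\Lambda^{17}$ elements with probability at most $32\Lambda^{-12}$.
- By (10), the event that $j\in J$ and $\sigma_j\notin\mathcal L_j^k$ has probability at most $\mathbb E\|\gamma-\gamma^k\|^2/(\theta^2(D-1))\le\mathrm{poly}(\Lambda)/\sqrt D$.

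Take $\Lambda$ and then $D$ large. With probability at least $\Lambda^{-12}$, both $\mathcal L_j^k$ and $\mathcal L_k^j$ have at most $\Lambda^{17}$ elements, and they contain answers that together satisfy the constraint between $j$ and $k$.

Fix the pair, say $j<k$, together with $g$ and all constraints except $e_{jk}$, so that this bound still holds. The function $f^k$ does not see $Q_k$, so $\mathcal L_j^k$ depends only on the left endpoint of $e_{jk}$. Likewise $\mathcal L_k^j$ depends only on the right endpoint. Label each endpoint using a uniformly random element of its list, or arbitrarily if the list is empty. In expectation this satisfies at least a $\Lambda^{-46}$ fraction of the constraints. With $\zeta<\Lambda^{-46}$, the formula must be satisfiable. ∎
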